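# Exact Outlier Laws for Conjugate Kernels on Nonlinearly Separable Data at Every Polynomial Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cranston, Wang, Kemp and Mahoney used a quadratic equivalent to study outliers of the conjugate kernel (CK) on the XOR mixture at four particular scalings. We prove one law covering every polynomial sample size and every non-affine Lipschitz activation, with no projection applied to the CK. The outliers are the images, under an explicit rational map, of eigenvalues of a deterministic integral operator. Multiplicities are preserved exactly, and label overlaps are explicit. For parity mixtures of any order, this gives the phase diagram of label alignment in sample size, signal-to-noise ratio (SNR) and activation. For XOR at quadratic sample size, the label outlier appears at a strictly smaller SNR than in the projected model studied earlier. Contrary to an earlier claim, a nonzero second Hermite coefficient is not necessary for such an outlier.

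## 1 Introduction

A spectral method can read class labels from random features when the Gram matrix of the features has an isolated eigenvector correlated with the labels. For a one-layer network with weights $W\in\mathbb R^{N\times d}$ and data $X\in\mathbb R^{d\times n}$, this Gram matrix is the conjugate kernel

$$K=\frac1N\,\sigma(WX)^\top\sigma(WX).$$

The XOR Gaussian mixture is a natural test case, because its label is uncorrelated with every linear function of the input.

Cranston, Wang, Kemp and Mahoney [CWKM26] found no label-aligned outlier when $n\asymp d$ and the SNR $r^2$ is bounded. They found Baik–Ben Arous–Péché (BBP) transitions to such outliers in three cases: $r\asymp n^{1/4}$, spiked weights, and $n\asymp d^2$. These results need three bounded derivatives of $\sigma$ and $c_\sigma=\mathbb E\sigma''(\xi)\ne0$, where $\xi\sim\mathcal N(0,1)$. They also concern projections of $K$, and in the first and third cases the projection depends on the unknown cluster memberships. We ask:

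> *For a given sample size, SNR and activation, what are the outliers of $K$ itself, and how much of the label do their eigenvectors carry?*

### 1.1 Our Approach

We compare $K$ with a deterministic operator. Let $\Phi(x,\tilde x)=\mathbb E_w[\sigma(w^\top x)\sigma(w^\top\tilde x)]$, and let $\mathcal L$ be $n$ times the integral operator with this kernel. Two sampling steps lead from $\mathcal L$ to $K$:

$$\mathcal L\ \xrightarrow{\ \text{sample the data}\ }\ \mathbf\Phi=(\Phi(x_i,x_j))_{i,j\le n}\ \xrightarrow{\ \text{sample the weights}\ }\ K.$$

Each step forms a sample covariance matrix. We follow a resolvent while the samples are added one at a time, and count the eigenvalues that cross a given point. This requires only Gaussian concentration. It allows arbitrarily large population eigenvalues and a growing number of spikes, so nothing has to be projected away.

### 1.2 Our Contributions

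1. **A general outlier law (Theorem 4).** We determine the number, locations and label overlaps of the outliers of $K$ from $\mathcal L$. The hypotheses include all four CK regimes of [CWKM26], and they include ReLU.
2. **The phase diagram for parity (Theorem 5).** We find the critical scaling, with exact constants, for every parity order and activation.
3. **Complete spike lists for XOR (Theorem 6).** These give a single label-aligned eigenvector of the unprojected CK, as summarized below.

| XOR regime | [CWKM26] | This paper, for $K$ itself |
|---|---|---|
| $n\asymp d$, $c_\sigma\neq0$ | transition at $r\asymp d^{1/4}$, projected | same transition |
| $n\asymp d$, first nonzero even Hermite index $m\ge4$ | stated to have no transition | transition at $r\asymp d^{1/2-1/(2m)}$ |
| $d\ll n\ll d^2$, $c_\sigma\ne0$ | not treated | transition at $r^4\asymp d^2/n$ |
| $n\asymp d^2$, $c_\sigma\ne0$ | effective signal $r^4/4$, projected | effective signal $r^2+r^4/4$ |

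## 2 Additional Literature Review

**Spikes of nonlinear random matrices.** The linear theory is in [BBP05, BN12]. For the CK with $n\asymp d$, [BP22] found uninformative outliers, and [WWF24] described how bounded input spikes propagate. The idea that the first nonzero Hermite coefficient fixes the critical signal strength appears for entrywise transforms of spiked matrices in [GKK+23, Fel23, MH24]. Polynomial equivalents for random feature regression on spiked data are given in [DD24]. Kernels on XOR were studied in [RGKZ21].

**Polynomial sample sizes.** Comparing kernel matrices with integral operators goes back to [KG00]. Harmonic decompositions in polynomial regimes are developed in [GMMM21, LY22], and extreme eigenvalues of kernel matrices without signal in [KNH24]. Our bulk law and our resolvent formula at negative arguments have the form familiar from random feature regression [HLM24, DLM24]. The new conclusions concern outliers.

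**Sample covariance matrices.** Exact separation of eigenvalues for linear models is due to [BS99]. The results for nonlinear models in [WWF24, FMPW26, MM26] assume bounded covariance and concentration of quadratic forms at the Frobenius-norm rate. That rate fails for quadratic features: $\sum_j(w_1w_j)^2$ fluctuates at order $d$ rather than $\sqrt d$. Our argument borrows rank-one updating from the barrier method [BSS12, SV13, CT18], a compensating drift from the method of characteristics [vSW19, MM26], and high resolvent moments from [BvH22].

## 3 Notations and Preliminaries

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. For random quantities, $X_n\to X$ means that for each $\delta>0$, $|X_n-X|\le\delta$ w.o.p. We write $\mathbf 1_I(A)$ for a spectral projector, $n_-(A)$ for the number of negative eigenvalues, and $g_\nu(z)=\int(z-b)^{-1}\nu(db)$.

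**Assumption 1.** The activation $\sigma$ is Lipschitz and not affine.

Let $a_j$ be the coefficients of $\sigma$ in the orthonormal Hermite basis. Put $b_\sigma=a_1$ and $c_\sigma=\sqrt2a_2$.

**Assumption 2.** As $n,d,N\to\infty$, $n/N\to\phi\in(0,\infty)$. For some integer $\ell\ge1$, $n/d^{\ell-1}\to\infty$ and $\ell!\,n/d^\ell\to\gamma\in[0,\infty)$.

**Assumption 3.** The samples $(x_i,y_i)$ are i.i.d., with $|y_i|\le1$. The rows $w_a$ of $W$ are i.i.d. and independent of the samples. One can couple $(x,y)$ with $x^0\sim\mathcal N(0,I_d/d)$, and independently $w$ with $w^0\sim\mathcal N(0,I_d)$, so that for some $c>0$ and every $p$,

$$\|w^\top x-w^{0\top}x^0\|_{L^p}=O(n^{-c}).$$

The operator $\mathcal L$ acts on $L^2$ of the probability space of one sample. Thus the label $y$ is an element of this space. We write $\mathbf y=(y_1,\dots,y_n)^\top$.

**Parity dataset.** Fix $k\ge1$ and let $\eta$ be uniform on $\{\pm1\}^k$, independent of $x^0$. Set

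$$x=x^0+\frac r{\sqrt{kd}}(\eta,0,\dots,0),\qquad y=\prod_{l\le k}\eta_l,\qquad w=w^0. \tag{3.1}$$

We assume $0\le r\le d^{1/2-c}$ for some $c>0$, which gives Assumption 3. Up to a rotation, $k=2$ is the XOR model of [CWKM26]. Their spiked weights also satisfy Assumption 3, since the spike changes $w^\top x$ by $O(N^{-1/4})$ in every $L^p$.

Exactly balanced clusters, as used in [CWKM26], have probability at least $(n+1)^{-2^k}$ when $2^k$ divides $n$. All our conclusions hold w.o.p., so they survive conditioning on exact balance.

**Limiting laws and transforms.** Put $v=\sum_{j>\ell}a_j^2>0$ and $\beta_0=\gamma a_\ell^2$. With $\rho^{\rm MP}$ the Marchenko–Pastur law and $\rho_0^{\rm MP}=\delta_1$, let

$$\nu=v+a_\ell^2\rho^{\rm MP}_\gamma,\qquad \mu=\rho_\phi^{\rm MP}\boxtimes\nu,\qquad\tilde\mu=\phi\mu+(1-\phi)\delta_0 .$$

Define

$$\Lambda(\beta)=\beta+v+\frac{a_\ell^2\beta}{\beta-\beta_0},\qquad
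\lambda(\beta)=\Lambda(\beta)\Big(1-\phi+\phi\frac{\Lambda(\beta)}\beta\Big),\qquad
\omega(\beta)=\frac{\Lambda(\beta)\lambda'(\beta)}{\lambda(\beta)} .$$

We use two standard facts.

- **(F1)** By the Marchenko–Pastur equation, $1/g_\nu$ is a bijection from $\mathbb C\setminus\operatorname{supp}\nu$ onto $\{\beta\ne0:|\beta-\beta_0|>\sqrt\gamma a_\ell^2\}$, with inverse $\Lambda$. For real $\beta\notin\{0,\beta_0\}$, the inequality says $\Lambda'(\beta)>0$.
- **(F2)** [SC95, Theorems 4.1–4.2] Put $Z(t)=t(1-\phi+\phi t g_\nu(t))$ and $t(z)=1/g_{\tilde\mu}(z)$. Then $Z(t(z))=z$ for non-real $z$. A real $x\ne0$ lies outside $\operatorname{supp}\mu$ if and only if $x=Z(t)$ for a real $t\notin\operatorname{supp}\nu\cup\{0\}$ with $Z'(t)>0$. In that case $t=t(x)$.

On the domain in (F1) we have $\lambda=Z\circ\Lambda$. Hence $\lambda$ is a bijection from the *admissible set*

$$\mathcal A=\{\beta\in\mathbb R\setminus\{0,\beta_0\}:\ \Lambda'(\beta)>0,\ \lambda'(\beta)>0,\ \lambda(\beta)>0\}$$

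onto $(0,\infty)\setminus\operatorname{supp}\mu$. We denote its rightmost component by $(\beta_*,\infty)$.

## 4 Main Results

### 4.1 The General Outlier Law

Define the empirical and population label measures by

$$\hat\mu_y(I)=\tfrac1n\mathbf y^\top\mathbf 1_I(K)\mathbf y,\qquad \pi_n(I)=\langle y,\mathbf 1_I(\mathcal L)y\rangle .$$

**Theorem 4.** *Let Assumptions 1–3 hold. Let $I\subset\mathcal A$ be a compact interval whose endpoints stay a fixed distance from $\operatorname{spec}\mathcal L$.*

**(i) (Bulk.)** *The empirical spectral distribution of $K$ converges weakly to $\mu$.*

**(ii) (Exact count.)** *W.o.p., $K$ has exactly as many eigenvalues in $\lambda(I)$ as $\mathcal L$ has in $I$. This also holds for $I=[\beta,\infty)$ if $\beta>\beta_*$ stays a fixed distance from $\operatorname{spec}\mathcal L$.*

**(iii) (Label alignment.)** $\hat\mu_y(\lambda(I))-\int_I\omega\,d\pi_n\to0$.

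**(iv) (The whole label measure.)** *If $\pi_n\to\pi$ weakly on $[0,\infty]$, then $\hat\mu_y$ converges weakly on $[0,\infty]$ to a deterministic measure $\mu_y$, and $\mu_y(\{\infty\})=\pi(\{\infty\})$. The atoms of $\mu_y$ in $(0,\infty)$ are exactly the points $\lambda(\beta)$ where $\beta\in\mathcal A$ is an atom of $\pi$. Their masses are $\omega(\beta)\pi(\{\beta\})$.*

The count in (ii) may be zero, and it may grow with $n$. Part (iv) also rules out label-aligned eigenvectors inside the bulk, away from zero.

### 4.2 Parity Mixtures

In model (3.1), let $m=k+2q$ be the smallest index among $k,k+2,\dots$ with $a_m\ne0$. Put

$$\rho=\frac{r^2}d,\qquad S_n=n\Big(\frac{1+r^2}{d}\Big)^k\Big(\rho^2+\frac1d\Big)^q ,$$

and set $S_n=0$ if there is no such index.

The constants at the transition come from an operator of rank $q+1$ on $L^2(\mathcal N(0,1))$:

$$\mathcal M=n\,m!\,a_m^2\Big(\frac{1+r^2/k}{d}\Big)^k\sum_{s=0}^qc_s\,P_{q-s}\otimes P_{q-s},\qquad P_s(\xi)=\frac1{s!}\Big(\frac\rho2+\frac\xi{\sqrt{2d}}\Big)^s .$$

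Here $c_s=\sum(\rho/k)^{|\alpha|-k}/(\alpha!\,(2d)^i\,i!)$. The sum is over $i\ge0$ and multi-indices $\alpha\in\mathbb N^k$ with odd entries such that $|\alpha|+2i=k+2s$.

**Theorem 5.** *Consider (3.1) under Assumptions 1 and 2, and suppose $(r^2/(k+r^2))^k\to\chi$.*

**(i) (Below the critical scale.)** *If $S_n\to0$, then for every $\delta>0$ the maximum of $\langle\hat{\mathbf v},\mathbf y\rangle^2/n$, over unit eigenvectors of $K$ with eigenvalue at least $\delta$, tends to $0$.*

**(ii) (Above the critical scale.)** *If $S_n\to\infty$, then $\hat\mu_y((B,\infty))\ge\chi-\delta$ w.o.p., for all fixed $B,\delta>0$.*

**(iii) (At the critical scale.)** *Suppose $S_n$ is bounded and the spectral measure of $\mathcal M$ at the constant function $1$ converges to $\pi_{\mathcal M}$. Then Theorem 4(iv) holds with $\pi=(1-\chi)\delta_0+\chi\pi_{\mathcal M}$. If $a_k\ne0$, then $\pi_{\mathcal M}$ is the point mass at*

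$$\beta_y=\lim k!\,a_k^2\,n\Big(\frac{1+r^2/k}{d}\Big)^k .$$

### 4.3 All Spikes for XOR

A *spike* is a limit of eigenvalues of $\mathcal L$ that lies in $(0,\infty)\setminus\{\beta_0\}$. In the lists below, entries equal to $0$ or $\beta_0$ are discarded, and multiplicities of coinciding entries are added.

**Theorem 6.** *Consider (3.1) with $k=2$ and $a_0=0$, under Assumptions 1 and 2. When $n/d\to\psi\in(0,\infty)$, put $\tau=c_\sigma^2\psi/2$. The spikes are as follows.*

**(a) (Finite SNR.)** *Let $n/d\to\psi$ with $r$ fixed. The spikes are $\tau$ and $b_\sigma^2\psi(1+r^2/2)$, each twice.*

**(b) (Large SNR.)** *Let $n/d\to\psi$ and $n\rho^m\to\varrho\in(0,\infty)$. One spike is*

$$\beta_y=\frac{\varrho\,a_m^2\operatorname{Var}(\xi^m)}{2\,m!}.$$

*If $m=2$, the other two are $\tau+\beta_y\pm\sqrt{\beta_y(\tau+\beta_y)}$. If $m\ge4$, the only other one is $\beta_y+\varrho a_m^2(\mathbb E\xi^m)^2/m!$.*

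**(c) (Intermediate sample size.)** *Let $d\ll n\ll d^2$, $c_\sigma\ne0$ and $n\rho^2\to\varrho\in(0,\infty)$. The only spike is $\beta_y=c_\sigma^2\varrho/4$, and it is simple.*

**(d) (Quadratic sample size.)** *Let $2n/d^2\to\gamma>0$ and $c_\sigma\ne0$, with $r>0$ fixed. The spikes are*

$$\beta_y=\beta_0(1+r^2/2)^2,\qquad\beta_0(1+r^2),\qquad\beta_0(1+r^2/2),$$

*with multiplicities $1$, $2$ and $2(d-2)$. If $b_\sigma=0$, one adds $\frac32\gamma a_3^2$ and $\frac32\gamma a_3^2(1+r^2/2)$, with multiplicities $2(d-2)$ and $4$.*

*Each spike $\beta\in\mathcal A$ produces exactly its multiplicity of eigenvalues of $K$ converging to $\lambda(\beta)$. A compact subset of $(0,\infty)\setminus\operatorname{supp}\mu$ avoiding these points contains no eigenvalue, w.o.p.*

*In (b)–(d), if $\beta_y\in\mathcal A$ differs from the other listed spikes, its unit eigenvector satisfies*

$$\langle\hat{\mathbf v}_y,\mathbf y\rangle^2/n\to\chi\,\omega(\beta_y)>0 .$$

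*Here $\chi=1$ in (b) and (c), and $\chi=r^4/(2+r^2)^2$ in (d). The eigenspaces of the spikes in (a), and of spikes different from $\beta_y$ in (b)–(d), have vanishing label overlap.*

**Remark.** The transform $T$ of [CWKM26] satisfies $T(-1/\Lambda(\beta))=1/\beta$. With this identification, (b) for $m=2$ gives the locations and overlap of their Theorem 5.

The linear spike in (a) disagrees with the value $b_\sigma^2\psi r^2/2$ in their Theorem 3(iii). The additional term is the noise variance along the signal direction. As a check, take $\mathbb E\sigma(\xi)^2=1$ and $\theta^2=r^2\psi/2$. Our value gives $\Lambda=1-b_\sigma^2+b_\sigma^2(1+\theta^2)(\psi+\theta^2)/\theta^2$, which matches the formula in [WWF24, Corollary 4].

## 5 Proof Strategy for Main Results

Let $f_1,\dots,f_N$ be i.i.d. copies of a random vector $f$ of any finite dimension. Put

$$S=\sum_af_af_a^\top,\qquad C=\mathbb ES .$$

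We say that $f$ satisfies **(QC)** if $\mathbb E\|f\|^2=O(1)$ and, for some $c\in(0,1]$ and every $p$,

$$\sup_{\|A\|\le1}\|f^\top Af-\mathbb Ef^\top Af\|_{L^p}=O(N^{-c}).$$

**Proposition 7.** *Assume (QC). Let $t$ be a fixed real number, and put $\kappa=1+N^{-1}\operatorname{Tr}C(t-C)^{-1}$. Suppose that for some constant $c_0>0$,*

$$\operatorname{dist}(t,\operatorname{spec}C)\ge c_0,\qquad|\kappa|\ge c_0,\qquad N^{-1}\operatorname{Tr}C^2(t-C)^{-2}\le1-c_0 .$$

*Then w.o.p. $\kappa t-S$ is invertible and*

$$n_-(\kappa t-S)=n_-(\kappa(t-C))+N\mathbf 1_{\{\kappa<0\}}. \tag{5.1}$$

*Moreover, $e^\top(\kappa t-S)^{-1}e-\kappa^{-1}e^\top(t-C)^{-1}e\to0$ for deterministic $e$ with $\|e\|\le1$.*

Appendix A proves this by exchanging $\kappa C$ for $S$ one sample at a time. Appendix B applies it to both sampling steps and obtains Theorem 4. Theorems 5 and 6 are then deterministic questions about $\mathcal L$, which Appendix C answers using the symmetries of the mixture.

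## 6 Examples: Varying Knobs

**SNR.** In Theorem 6(d), the label outlier separates exactly when $\beta_0(1+r^2+r^4/4)>\beta_*$. For the projected matrix, the condition of [CWKM26, Theorem 7] reads $\beta_0(1+r^4/4)>\beta_*$. The two critical values of $r^2$ satisfy

$$2\big(\sqrt{\beta_*/\beta_0}-1\big)<2\sqrt{\beta_*/\beta_0-1}.$$

For $\gamma=1$ and $\phi\downarrow0$, they tend to $2(\sqrt2-1)\approx0.83$ and $2$. Thus the projection discards useful signal.

**Activation.** Theorem 6(b) gives a transition whenever the even part of $\sigma$ is not constant. For example, the centered version of $e^{1/2}\cos t-\frac14e^2\cos2t$ has $c_\sigma=0$ and $a_4\ne0$. It produces a label outlier at $r\asymp d^{3/8}$.

**Sample size.** Let $n\asymp d^\alpha$. If $a_k\ne0$, the critical SNR for $k$-parity is $r^2\asymp d^{1-\alpha/k}$, for $0<\alpha\le k$. For XOR with $m=4$, the critical curve has a corner. It is $r^2\asymp d^{1-\alpha/4}$ for $\alpha\le2$, and $r^2\asymp d^{(3-\alpha)/2}$ for $2\le\alpha\le3$.

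## 7 Conclusion

At linear width, one deterministic operator and one rational map describe the outliers of the CK and their label content at every polynomial sample size. We have not treated fluctuations, widths not proportional to $n$, or deep networks. Spiked weights fall under Theorem 4, but we have not listed their spikes.

## A Proof of Proposition 7

### A.1 Normalization and One Update

Note that $\kappa=O(1)$. Let $R=I+C$ and $M_0=\kappa R^{-1}(t-C)$. From now on replace $f,C,e$ by $R^{-1/2}f,\ R^{-1}C,\ R^{-1/2}e$. Then (QC) still holds, $\|C\|\le1$, and $\operatorname{Tr}C=O(N)$. Define

$$M_j=M_0+\frac{j\kappa}NC-\sum_{a\le j}f_af_a^\top,\qquad G_j=M_j^{-1}.$$

We have $\|G_0\|=O(1)$ and $M_N=R^{-1/2}(\kappa t-S)R^{-1/2}$, with the original $S$. By Sylvester's law of inertia, it suffices to compare $n_-(M_N)$ with $n_-(M_0)$, and $e^\top G_Ne$ with $e^\top G_0e$.

For $A\in\{C,I\}$ put

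$$\delta(G)=N^{-1}\operatorname{Tr}CG,\qquad q_A(G)=N^{-1}\operatorname{Tr}CGAG .$$

The hypotheses give $1-\delta(G_0)=1/\kappa$ and $\kappa^2q_C(G_0)\le1-c_0$. Hence

$$\bar q_A(j)=\frac{q_A(G_0)}{1-\kappa^2q_C(G_0)j/N}$$

is bounded for $j\le N$. Let $\varepsilon=c/100$. Call $j$ *good* if $M_j$ is invertible and

$$\|G_j\|\le N^\varepsilon,\qquad|\delta(G_j)-\delta(G_0)|\le N^{-10\varepsilon},\qquad|q_A(G_j)-\bar q_A(j)|\le1\quad(A=C,I).$$

Fix a good $j<N$, and let $\mathbb E_j$ denote expectation given $f_1,\dots,f_j$. Write $G=G_j$ and $f=f_{j+1}$. The matrices $M_j+s\kappa C/N$, $0\le s\le1$, are invertible. Their inverse $G'$ at $s=1$ has norm at most $2N^\varepsilon$. Set

$$u=G'f,\qquad U=\mathbb E_juu^\top=G'CG'/N,\qquad\alpha=(1-f^\top G'f)^{-1}.$$

The resolvent identity and the Sherman–Morrison formula give

$$G'-G=-\kappa U+E,\qquad G_{j+1}-G'=\alpha uu^\top, \tag{A.1}$$

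where $E=-(\kappa/N)^2G'CG'CG$. With $\|\cdot\|_p$ denoting Schatten norms,

$$\|U\|=O(N^{2\varepsilon-1}),\qquad\|E\|=O(N^{3\varepsilon-2}),\qquad\|E\|_1=O(N^{3\varepsilon-1}).$$

Replacing $G$ by $G'$ changes $\delta$ and $q_A$ by $O(N^{3\varepsilon-1})$. In particular, $\operatorname{Tr}U=q_I(G')=O(1)$.

Let $H_A=AGC+CGA$. Let $\Omega_{j+1}$ be the event that

$$|f^\top Bf-N^{-1}\operatorname{Tr}CB|\le N^{-20\varepsilon}$$

for $B=G',\ G'ee^\top G',\ G'AG',\ G'H_AG'$, with $A=C,I$. These matrices have norm $O(N^{3\varepsilon})$ and are determined by $f_1,\dots,f_j$. By (QC), $\Omega_{j+1}$ holds conditionally w.o.p., uniformly in $j$. On this event $M_{j+1}$ is invertible, and

$$u^\top Au=q_A(G)+O(N^{-20\varepsilon})=O(1),\qquad
\alpha-\kappa=O\big(|\delta(G)-\delta(G_0)|+N^{-20\varepsilon}\big). \tag{A.2}$$

Let $T$ be the first $j\le N$ such that $j$ is not good or $\Omega_j$ fails, with $T=\infty$ if there is none. Define a stopped process by $\hat G_0=G_0$ and

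$$\hat G_{j+1}=\begin{cases}G_{j+1}&\text{on }\{j<T\}\cap\Omega_{j+1},\\ \hat G_j&\text{otherwise.}\end{cases}$$

By a union bound, w.o.p. no $\Omega_j$ fails for $j\le T\wedge N$.

### A.2 Control of the Traces

Suppose no $\Omega_j$ fails. Let $j<T\wedge N$ and $D=G_{j+1}-G$. By (A.1) and (A.2),

$$N\big(\delta(G_{j+1})-\delta(G)\big)=\alpha u^\top Cu-\kappa q_C(G')+\operatorname{Tr}CE=O\big(|\delta(G)-\delta(G_0)|+N^{-20\varepsilon}\big).$$

The discrete Gronwall inequality gives $\delta(G_j)-\delta(G_0)=O(N^{-20\varepsilon})$ for all $j\le T\wedge N$.

Next, $N(q_A(G_{j+1})-q_A(G))=\operatorname{Tr}H_AD+\operatorname{Tr}CDAD$. The first term is

$$(\alpha-\kappa)u^\top H_Au+\kappa(u^\top H_Au-\operatorname{Tr}H_AU)+\operatorname{Tr}H_AE=O(N^{-9\varepsilon}).$$

The second term is

$$\alpha^2(u^\top Cu)(u^\top Au)+O(N^{2\varepsilon-1})=\kappa^2q_C(G)q_A(G)+O(N^{-10\varepsilon}).$$

The sequence $\bar q_A$ obeys the same recursion:

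$$N(\bar q_A(j+1)-\bar q_A(j))=\kappa^2\bar q_C(j)\bar q_A(j)+O(1/N).$$

Gronwall's inequality therefore gives $q_A(G_j)-\bar q_A(j)=O(N^{-9\varepsilon})$ for $j\le T\wedge N$. So if $T\le N$ and no $\Omega_j$ fails, we must have $\|G_T\|>N^\varepsilon$.

### A.3 Control of the Norm

Fix an even $p\ge2$, on which constants may depend. Put $P_j=N+\operatorname{Tr}(\hat G_j-G_0)^p$. We claim that

$$\mathbb E_jP_{j+1}\le(1+O(1/N))P_j. \tag{A.3}$$

This is trivial for $j\ge T$. For $j<T$, let $Y=G'-G_0$ and $P'=N+\operatorname{Tr}Y^p$.

We have $G'CG'\preceq2YCY+2G_0CG_0$, and $|Y|^s\preceq I+Y^p$ for $0\le s\le p$. Together with $\|C\|\le1$ and $\operatorname{Tr}C=O(N)$, these give

$$\operatorname{Tr}|Y|^sU=O(P'/N),\qquad0\le s\le p-2. \tag{A.4}$$

Hölder's inequality and $N\le P'$ give

$$|\operatorname{Tr}Y^{p-1}E|\le P'^{\,1-1/p}\|E\|_p=O(N^{3\varepsilon-2}P').$$

By convexity of $Y\mapsto\operatorname{Tr}Y^p$ and (A.1), it follows that

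$$P'+p\kappa\operatorname{Tr}Y^{p-1}U\le P_j+O(P'/N). \tag{A.5}$$

By (A.4), $\operatorname{Tr}Y^{p-1}U=O(N^{\varepsilon-1}P')$. Hence $P'\le2P_j$.

Now expand $\operatorname{Tr}(Y+\alpha uu^\top)^p$. A word with $i\ge2$ factors $uu^\top$ contributes $\alpha^i\prod_{l\le i}u^\top Y^{k_l}u$, where $\sum k_l=p-i$. By Hölder's inequality for the spectral measure of $Y$ at $u$, its modulus is at most $|\alpha|^i\|u\|^{2i-2}u^\top|Y|^{p-i}u$. On $\Omega_{j+1}$ we also have $|\alpha-\kappa|\,\|Y\|=O(1)$. Thus, on that event,

$$P_{j+1}\le P'+p\kappa\,u^\top Y^{p-1}u+O\Big(\sum_{s=0}^{p-2}u^\top|Y|^su\Big).$$

Off $\Omega_{j+1}$ we have $P_{j+1}=P_j$. Moreover, $\mathbb E_j[\mathbf 1_{\Omega_{j+1}^c}|u^\top Y^{p-1}u|]\le1$ by Cauchy–Schwarz and $\mathbb E\|f\|^4=O(1)$. Taking $\mathbb E_j$ and using (A.4), (A.5) and $1\le P_j/N$ proves (A.3).

Therefore $\mathbb EP_N=O(N)$, and $\mathbb P(\|\hat G_N\|>N^\varepsilon)=O(N^{1-p\varepsilon})$. Since $p$ is arbitrary, $T=\infty$ w.o.p.

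### A.4 Inertia and Quadratic Forms

On $\{T=\infty\}$, adding $\kappa C/N$ to $M_j$ follows a path of invertible matrices, so it preserves $n_-$. Subtracting $ff^\top$ then increases $n_-$ by $0$ or $1$. It also multiplies the determinant by $1/\alpha$, which has the sign of $\kappa$. This proves (5.1).

Finally, the increments of $e^\top\hat G_je$ are

$$\mathbf 1_{\{j<T\}\cap\Omega_{j+1}}\big(\alpha(e^\top u)^2-\kappa e^\top Ue+e^\top Ee\big).$$

We have $\mathbb E_j(e^\top u)^2=e^\top Ue=O(N^{2\varepsilon-1})$. On $\Omega_{j+1}$, also $(e^\top u)^2=O(N^{-20\varepsilon})$ and $\alpha-\kappa=O(N^{-10\varepsilon})$. So the increments have size $O(N^{-20\varepsilon})$, conditional mean $O(N^{-1-8\varepsilon})$, and conditional variance $O(N^{-1-18\varepsilon})$. Freedman's martingale inequality shows that their sum is $O(N^{-8\varepsilon})$ w.o.p. ∎

## B Proof for the General Outlier Law

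### B.1 Preliminary Lemmas

For a positive operator $C$ with eigenvalues $b_j$ and a sample count $N$, let $\Xi_C=N^{-1}\sum_jb_j\delta_{b_j}$.

**Lemma 8.** *Assume (QC), and suppose $\Xi_C\to\Xi$ vaguely on $[0,\infty)$. Put $F(t)=t(1+g_\Xi(t))$. Let $J=[t_1,t_2]$, possibly a single point, avoid $\operatorname{supp}\Xi\cup\{0\}$. Suppose $F'>0$ and $F\ne0$ on $J$, and $t_1,t_2$ stay a fixed distance from $\operatorname{spec}C$. Then:*

1. *W.o.p., $S$ has as many eigenvalues in $F(J)$ as $C$ has in $J$, and $F(t_1),F(t_2)$ stay a fixed distance from $\operatorname{spec}S$.*
2. *If $t_1>0$ and $F(t_1)>0$, then w.o.p. $S$ has as many eigenvalues above $F(t_1)$ as $C$ has above $t_1$.*
3. *For deterministic $\|e\|\le1$, $\ e^\top(F(t_1)-S)^{-1}e-\frac{t_1}{F(t_1)}e^\top(t_1-C)^{-1}e\to0$.*

**Proof.** The measures $\Xi_C$ have bounded mass. So for $t$ close to $t_1$ or $t_2$,

$$\kappa(t)\to F(t)/t,\qquad N^{-1}\operatorname{Tr}C^2(t-C)^{-2}\to1-F'(t).$$

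Proposition 7 applies at these points, and $\kappa$ has the same sign at all of them.

Subtract (5.1) at two such points $t<t'$. The number of eigenvalues of $S$ between $\kappa(t)t$ and $\kappa(t')t'$ equals $\operatorname{sign}\kappa$ times the number of eigenvalues of $C$ in $(t,t')$. If the sign is negative, both numbers vanish. Thus they agree in either case.

Applying this to $t_i\pm\delta$, for small $\delta$, gives the gaps around $F(t_i)$. The gaps allow us to replace $\kappa(t_i)t_i$ by $F(t_i)$ in the conclusions of Proposition 7, which proves all three claims. ∎

**Lemma 9.** *Let $f^0$ be an $O(N^{-c})$-Lipschitz function of a standard Gaussian vector, with $\mathbb E\|f^0\|^2=O(1)$. If $\|f-f^0\|$ is $O(N^{-c})$ in every $L^p$, then $f$ satisfies (QC).*

**Proof.** It suffices to treat $0\preceq A\preceq I$. By Gaussian concentration, $\|A^{1/2}f^0\|$ is within $O(N^{-c})$ of a bounded constant in every $L^p$, uniformly in $A$. The same then holds for $\|A^{1/2}f\|$ and for its square. ∎

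**Lemma 10.** *With sample count $n$, $\Xi_{\mathcal L}\to v\delta_0+a_\ell^2\delta_{\beta_0}$ vaguely on $[0,\infty)$.*

**Proof.** Write $\mathcal L=n\mathcal T^*\mathcal T$, where $\mathcal T$ is the integral operator with kernel $\sigma(w^\top x)$. If $s_j$ are its singular values, then $\Xi_{\mathcal L}=\sum s_j^2\delta_{ns_j^2}$.

Let $\mathcal T^\circ$ have kernel $\sigma(\sqrt d\cos\angle(w^0,x^0))$. Since $\sigma$ is Lipschitz, Assumption 3 and concentration of the Gaussian norms give $\|\mathcal T-\mathcal T^\circ\|_{\rm HS}\to0$. By Mirsky's inequality, $\sum(s_j-s_j^\circ)^2\to0$.

For $g\in C_c^1[0,\infty)$, the derivative of $s\mapsto s^2g(ns^2)$ is $O(s)$, uniformly in $n$. By Cauchy–Schwarz, we may therefore replace $\mathcal T$ by $\mathcal T^\circ$.

By the Funk–Hecke formula, the measure for $\mathcal T^\circ$ is

$$\sum_ja_{j,d}^2\,\delta_{na_{j,d}^2/B_{j,d}} .$$

Here $B_{j,d}\sim d^j/j!$ is the dimension of the degree-$j$ spherical harmonics, and it increases with $j$. The $a_{j,d}$ are the coefficients of $\sigma$ in the orthonormal polynomials of $\sqrt d\cos\angle(w^0,x^0)$. This variable converges to $\xi$ with all moments, so $a_{j,d}\to a_j$ and $\sum_ja_{j,d}^2\to\sum_ja_j^2$.

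For $j<\ell$, either the weight tends to zero or the location tends to infinity. For $j>\ell$, the locations tend to zero uniformly. The term $j=\ell$ tends to $a_\ell^2\delta_{\beta_0}$. ∎

### B.2 Sampling the Data

Let $f_i$ be the function $w\mapsto\sigma(w^\top x_i)$, viewed in the $L^2$ space of $(w,w^0)$. The Gram matrix of $f_1,\dots,f_n$ is $\mathbf\Phi$. The operator $C=n\mathcal T\mathcal T^*$ has the same nonzero spectrum as $\mathcal L$.

To work in finite dimensions, project onto enough leading eigenvectors of $C$ that the discarded trace is at most $e^{-n}$. This changes $\mathcal L$, and w.o.p. $\mathbf\Phi$, by at most $e^{-n/2}$ in norm. It does not affect any conclusion below.

The map $x^0\mapsto\sigma(w^{0\top}x^0)\in L^2$ is $O(1)$-Lipschitz. Since $\sqrt dx^0$ is standard Gaussian and $n=O(d^\ell)$, Lemma 9 and Assumption 3 give (QC). By Lemma 10, Lemma 8 applies with $F=\Lambda$. Hence, w.o.p.,

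$$\operatorname{rank}\mathbf 1_{\Lambda(I)}(\mathbf\Phi)=\operatorname{rank}\mathbf 1_I(\mathcal L), \tag{B.1}$$

and the endpoints of $\Lambda(I)$ stay a fixed distance from $\operatorname{spec}\mathbf\Phi$. This includes the half-lines in Theorem 4(ii).

To follow the label, append to $f_i$ one more coordinate, equal to $y_i/\sqrt n$. Lemma 9 still applies. The new population matrix has the nonzero spectrum of $\mathcal L+y\otimes y$. The added term has trace at most $1$, so the limit $\Xi$ is unchanged.

Let $V$ be obtained from an operator $V_1$ by appending a row $a^*$, and let $e$ be the new coordinate vector. For $t<0$, the Schur complement formula gives

$$e^\top(t-VV^*)^{-1}e=\frac1{t\,\big(1-\langle a,(t-V_1^*V_1)^{-1}a\rangle\big)}.$$

Apply this to both terms in Lemma 8(3). For all sufficiently negative $\beta$, we obtain

$$\tfrac1n\mathbf y^\top(\Lambda(\beta)-\mathbf\Phi)^{-1}\mathbf y-\langle y,(\beta-\mathcal L)^{-1}y\rangle\to0. \tag{B.2}$$

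In (B.2) we may also take $y$ to be an independent uniform sign. Then $\mathcal Ly=0$, and the Hanson–Wright inequality gives

$$n^{-1}\operatorname{Tr}(\Lambda(\beta)-\mathbf\Phi)^{-1}\to1/\beta .$$

By (F1), the empirical spectral distribution of $\mathbf\Phi$ converges to $\nu$.

### B.3 Sampling the Weights

Condition on the samples. Take $f=N^{-1/2}\sigma(X^\top w)$, so that $S=K$ and $C=\mathbf\Phi$. Put $f^0=N^{-1/2}\sigma(X^{0\top}w^0)$.

W.o.p., $\|X^0\|\le2(1+\sqrt{n/d})$ and $\|X^0\|_F^2\le2n$. Then $f^0$ is $O(n^{-1/2}+d^{-1/2})$-Lipschitz in $w^0$ and has bounded second moment. For each $p\ge2$, Assumption 3 and Markov's inequality with high moments give

$$\mathbb E_w\|f-f^0\|^p=O\Big(\frac1n\sum_i\mathbb E_w|w^\top x_i-w^{0\top}x_i^0|^p\Big)\le n^{-cp/2}\quad\text{w.o.p.}$$

A diagonal argument merges these bounds and the conclusions of Section B.2 into one sequence of events holding w.o.p. Along every sequence of realizations in these events, (QC) holds and $\Xi_{\mathbf\Phi}\to\phi\,b\,\nu(db)$. Lemma 8 therefore applies conditionally with $F=Z$. Since the sequence of realizations is arbitrary, its probability bounds are uniform over them.

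Taking $J=\Lambda(I)$ and using (B.1) proves **(ii)**; for half-lines we use Lemma 8(2). Taking $e=\mathbf y/\sqrt n$ and using (B.2) gives, for sufficiently negative $\beta$,

$$\tfrac1n\mathbf y^\top(\lambda(\beta)-K)^{-1}\mathbf y-\frac{\Lambda(\beta)}{\lambda(\beta)}\int\frac{\pi_n(db)}{\beta-b}\to0. \tag{B.3}$$

With independent signs as labels, this shows that

$$n^{-1}\operatorname{Tr}(\lambda(\beta)-K)^{-1}\to\frac{\Lambda(\beta)}{\beta\lambda(\beta)}=g_\mu(\lambda(\beta)),$$

where the equality follows from (F2). This proves **(i)**.

### B.4 The Label Measure

Put $\beta(z)=1/g_\nu(t(z))$, so that $\lambda(\beta(z))=z$. Reciprocal Cauchy transforms of probability measures do not decrease imaginary parts. Hence $\operatorname{Im}\beta(z)\ge\operatorname{Im}z$ in the upper half-plane.

Suppose $\pi_n\to\pi$. The constants and the functions $(z-\cdot)^{-1}$, for sufficiently negative $z$, span a dense subspace of $C[0,\infty]$. By (B.3) and Hoeffding's inequality for the total mass, $\hat\mu_y$ converges to a measure $\mu_y$ with the same mass as $\pi$. By analytic continuation,

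$$g_{\mu_y}(z)=\frac{\Lambda(\beta(z))}z\int\frac{\pi(db)}{\beta(z)-b},\qquad z\notin[0,\infty). \tag{B.4}$$

Multiplying by $z$ and letting $z\to-\infty$ shows that $\mu_y$ and $\pi$ give the same mass to $[0,\infty)$. So they give the same mass to $\infty$.

Fix $x>0$. The function $\lambda$ is rational with $\lambda(\infty)=\infty$. Hence $\beta(x+iu)$ converges, as $u\downarrow0$, to one of the finitely many roots $b_x$ of $\lambda(b)=x$.

The ratio $iu/(\beta(x+iu)-b)$ has modulus at most $1$. It tends to $\lambda'(b_x)$ if $b=b_x$, and to $0$ otherwise. Dominated convergence in (B.4) gives

$$\mu_y(\{x\})=\omega(b_x)\pi(\{b_x\}).$$

If this is positive, then $b_x$ is real, $\lambda'(b_x)\ne0$ and $\Lambda(b_x)\ne0$. By the inverse function theorem, $g_{\tilde\mu}(z)=1/\Lambda(\beta(z))$ extends analytically across $x$, with real values on the real axis. Thus $x\notin\operatorname{supp}\mu$ and $b_x\in\mathcal A$. Conversely, $b_{\lambda(\beta)}=\beta$ for $\beta\in\mathcal A$. This proves **(iv)**.

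For **(iii)**, it suffices to consider subsequences along which $\pi_n\to\pi$. The measure $\pi$ has no mass near the endpoints of $I$. By (B.4), $\mu_y$ has none near the endpoints of $\lambda(I)$. The map $\beta(z)$ is conformal near $\lambda(I)$, and for $b\in I$ the integrand of (B.4), with its prefactor, has residue $\omega(b)$ at $z=\lambda(b)$. Integrating around $\lambda(I)$ gives $\mu_y(\lambda(I))=\int_I\omega\,d\pi$, as required. ∎

## C Proofs for Parity and XOR

### C.1 Symmetry Sectors

Let $\sigma_j(t)=\partial_u^j\mathbb E\sigma(u+\sqrt t\xi)|_{u=0}$. These functions are smooth for $t>0$, and $\sigma_j(1)=\sqrt{j!}\,a_j$. The heat equation gives $\sigma_j'=\sigma_{j+2}/2$. Mehler's formula reads

$$\Phi(x,\tilde x)=\sum_{j\ge0}\sigma_j(\|x\|^2)\,\sigma_j(\|\tilde x\|^2)\frac{(x^\top\tilde x)^j}{j!}. \tag{C.1}$$

Put $\Delta=\rho+d^{-1/2}$, which decays polynomially in $d$. By Parseval's identity,

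$$\sum_j\sigma_j(\|x\|^2)^2\|x\|^{2j}/j!=O(1+\|x\|^2).$$

This bound lets us ignore the exponentially unlikely event $|\|x\|^2-1|>1/2$ in Taylor expansions. Also, $\cos\angle(x,\tilde x)=O(\Delta)$ in every $L^p$. So the terms $j>J$ of (C.1) have total Hilbert–Schmidt norm $O(\Delta^{J+1})$. For a large fixed $J$ they are negligible in every estimate below, and we may treat the sums as finite.

Write $x=(x_1,\dots,x_k,x')$, $R=\|x'\|$ and $d'=d-k$. The operator $\mathcal L$ commutes with rotations of $x'$ and with each flip $(\eta_l,x_l)\mapsto(-\eta_l,-x_l)$.

For $A\subset[k]$ and $h\ge0$, consider functions that are odd under the flips in $A$, even under the other flips, and spherical harmonics of degree $h$ in $x'/R$. On this *sector*, $\mathcal L$ is a direct sum of $B_{h,d'}$ copies of an operator $L_{A,h}$ on functions of $(\eta,x_1,\dots,x_k,R)$.

Let $D_s=d'(d'+2)\cdots(d'+2s-2)$. By Funk–Hecke, the kernel $\langle\cdot,\cdot\rangle^p/p!$ on the unit sphere acts on degree-$h$ harmonics as $1/(2^ii!D_{h+i})$ if $p=h+2i$, and as $0$ otherwise. Expanding (C.1) by the multinomial theorem gives

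$$L_{A,h}=n\sum_{\alpha,i}p_{\alpha,i}\otimes p_{\alpha,i},\qquad
p_{\alpha,i}=\frac{\sigma_{|\alpha|+h+2i}(\|x\|^2)\,x^\alpha R^{h+2i}}{\sqrt{\alpha!\,2^i\,i!\,D_{h+i}}}. \tag{C.2}$$

Here $i\ge0$, and $\alpha\in\mathbb N^k$ has odd entries exactly on $A$.

For a fixed sector put

$$j=|A|+h,\qquad\theta=(1+r^2/k)^{|A|}d^{-j},\qquad\zeta=\rho+R^2-1 .$$

Let $\psi_A$ be $\prod_{l\in A}x_l$, normalized in $L^2$. Let $q$ be minimal with $a_{j+2q}\ne0$. If there is no such $q$, the part of $\sigma$ with the parity of $j$ is a polynomial of degree less than $j$, and $L_{A,h}=0$.

**Lemma 11.** *In operator norm,*

$$L_{A,h}=n\theta\,(j+2q)!\,a_{j+2q}^2\Big[\sum_{s=0}^qc_s^A\,Q_{q-s}\otimes Q_{q-s}+o(\Delta^{2q})\Big],$$

*where*

$$Q_s=\psi_A\frac{(\zeta/2)^s}{s!},\qquad c_s^A=\sum_{|\alpha|+2i=|A|+2s}\frac{(\rho/k)^{|\alpha|-|A|}}{\alpha!\,(2d)^i\,i!}.$$

*Moreover, $c_q^A\asymp\Delta^{2q}$ and $\|L_{A,h}\|\asymp n\theta\Delta^{2q}$.*

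**Proof.** In every $L^p$ we have

$$\psi_A=O(1),\qquad\zeta=O(\Delta),\qquad x_l^2=\rho/k+o(d^{-1/2}),\qquad\|x\|^2-1=\zeta+o(d^{-1/2}).$$

Consider a term of (C.2) with $|\alpha|+2i=|A|+2s$. It is $O(\sqrt\theta\Delta^s)$, so it is negligible if $s>q$. If $s\le q$, Taylor's theorem and the minimality of $q$ give

$$\sigma_{j+2s}(\|x\|^2)=\sigma_{j+2q}(1)\frac{(\zeta/2)^{q-s}}{(q-s)!}+o(\Delta^{q-s}).$$

Substituting this, with $R\to1$ and $D_s\sim d^s$, proves the expansion. The terms $i=0$ and $i=q$ show that $c_q^A\asymp\Delta^{2q}$. Since $\|Q_0\|=1$, the norm estimate follows. ∎

The variable $R$ is independent of $\psi_A$, and $\sqrt{d/2}\,(R^2-1)$ converges to $\xi$ with all moments. Therefore

$$\langle Q_s,Q_{s'}\rangle=\langle P_s,P_{s'}\rangle+o(\Delta^{s+s'}). \tag{C.3}$$

### C.2 Proof of Theorem 5

The label lies in the sector $([k],0)$, where $n\theta\Delta^{2q}\asymp S_n$. Write $\psi=\psi_{[k]}$ in this proof. Independence of the coordinates gives $\langle y,\psi\rangle^2=(r^2/(k+r^2))^k$. Also, $y-\langle y,\psi\rangle\psi$ is orthogonal to every $Q_s$.

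**(i)** Here $\pi=\delta_0$. By Theorem 4(iv), $\mu_y$ has no atom in $[\delta,\infty]$. Cover this set by finitely many closed intervals of arbitrarily small $\mu_y$-mass. The overlap of an eigenvector is at most the $\hat\mu_y$-mass of an interval containing its eigenvalue, so the claim follows.

**(ii)** By Lemma 11, $L_{[k],0}\succeq c\,S_n\,\psi\otimes\psi-o(S_n)$ for some $c>0$. Hence $\|\mathbf 1_{[0,B]}(\mathcal L)\psi\|\to0$ for every fixed $B$. It follows that

$$\|\mathbf 1_{(B,\infty)}(\mathcal L)y\|\ge\langle y,\psi\rangle-o(1).$$

So every subsequential limit $\pi$ has $\pi(\{\infty\})\ge\chi$, and Theorem 4(iv) applies.

**(iii)** The operators $L_{[k],0}$ and $\mathcal M$ are uniformly bounded. By Lemma 11 and (C.3),

$$\langle y,\mathcal L^py\rangle=\chi\langle1,\mathcal M^p1\rangle+o(1)\qquad\text{for every integer }p\ge1 .$$

These moments identify $\pi$. If $q=0$, then $\mathcal M$ is the stated multiple of $1\otimes1$. ∎

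### C.3 Proof of Theorem 6

We examine the sectors in turn. For $h\ge3$, uniformly,

$$\|L_{A,h}\|\le\operatorname{Tr}\mathcal L/B_{h,d'}=O(n/d^3)\to0 .$$

Finitely many sectors remain. Note that $n(1+r^2)/d^2\to0$ in (a)–(c), and $\Delta\asymp\rho$ in (b). In (c) and (d), $\rho\ll d^{-1/2}$.

**The label sector.** In (a), its norm tends to zero. If $m=2$, Lemma 11 gives one eigenvalue $nc_\sigma^2(1+r^2/2)^2/d^2+o(1)$, and the others tend to zero. This is $\beta_y$ in (b)–(d).

In (b) with $m\ge4$, we have $\rho\gg d^{-1/2}$. We may then replace $\zeta$ by $\rho$ and keep only $i=0$, so the leading operator has rank one. For even $p\ge2$,

$$\sum_{|\alpha|=p}\frac{(\rho/2)^p}{\alpha!}=\frac{\rho^p}{2\,p!},$$

whether $\alpha$ runs over pairs of odd entries or over pairs of even entries. The eigenvalue is therefore asymptotic to

$$n\rho^m\,m!\,a_m^2\sum_{p+2s=m,\ p\ge2}\frac1{2\,p!\,(2^ss!)^2}=\frac{n\rho^ma_m^2\operatorname{Var}(\xi^m)}{2\,m!}.$$

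The equality is Parseval's identity for $\xi^m=\sum_{p+2s=m}\frac{m!}{p!\,2^ss!}\mathrm{He}_p(\xi)$. In each of (b)–(d), we get $\pi=(1-\chi)\delta_0+\chi\delta_{\beta_y}$.

**The other sectors with $j\ge2$.** These have $h\ge1$ and norm $O(n(1+r^2)/d^2)$, so they are negligible in (a)–(c). In (d), those with $j\ge3$ are negligible, and those with $j=2$ have one nonvanishing eigenvalue, with limit $\beta_0(1+r^2/2)^{|A|}$. The case $A=\emptyset$ gives $\beta_0$. The two sets with $|A|=1$ each give $d-2$ copies.

**The sectors with $j=1$.** In (a), Lemma 11 gives the single limit $b_\sigma^2\psi(1+r^2/2)^{|A|}$.

For the other cases, note that $x_1^2,x_2^2,R^2$ fluctuate by $O(d^{-1/2})$. So each $p_{\alpha,i}$ is within $O(\sqrt{\theta/d})$ of a multiple of $\psi_A$. By the min–max principle, the second eigenvalue is $O(n\theta/d)$, which vanishes in (b) and (c).

In (b), the top eigenvalue for $A=\emptyset$ tends to $\beta_0$. For $|A|=1$, it has order $n\rho^{1+2q}$, which tends to $0$ or $\infty$ because $m$ is even. In (c), the top eigenvalue diverges if $b_\sigma\ne0$ and vanishes otherwise.

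In (d) with $b_\sigma=0$, Lemma 11 and (C.3) give the limiting operator

$$\tfrac32\gamma a_3^2(1+r^2/2)^{|A|}\,(\xi\otimes\xi+1\otimes1).$$

This accounts for the additional spikes.

For (d) with $b_\sigma\ne0$, we use the following consequence of the Schur complement formula.

> $(*)$ Let $L'\succeq0$ have fixed rank and diverging nonzero eigenvalues, and let $L''\succeq0$ be compact and uniformly bounded. Up to $o(1)$, the remaining eigenvalues of $L'+L''$ are those of the compression of $L''$ to $\ker L'$.

Take $L'$ to be the term of (C.2) with $|\alpha|=|A|$ and $i=0$. Its range is asymptotically spanned by $\psi_A$. The other terms sum to a bounded multiple of $\psi_A\otimes\psi_A$, plus $o(1)$. By $(*)$, they give no spike.

**The sector $j=0$.** In (a) and (b), this operator is bounded. Suppose $m=2$. Then $c_1^\emptyset=1/(2d)+\rho^2/4$, and by (C.3) the limiting matrix in the basis $(1,\xi)$ is

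$$\begin{pmatrix}\tau+2\beta_y&\sqrt{\tau\beta_y}\\ \sqrt{\tau\beta_y}&\tau\end{pmatrix},$$

with $\beta_y=0$ in (a). Its eigenvalues are the stated ones.

If $c_\sigma=0$, the operator is negligible in (a). In (b), we repeat the label computation with the extra term $\alpha=0$. This adds $\varrho a_m^2(\mathbb E\xi^m)^2/m!$ to $\beta_y$.

In (c) and (d), let $L'$ consist of the two terms

$$p_{0,0}=\tfrac12c_\sigma(R^2-1)+o(d^{-1/2}),\qquad p_{0,1}=c_\sigma/\sqrt{2d}+o(d^{-1/2}).$$

Both its nonzero eigenvalues diverge, and its range is asymptotically $\operatorname{span}\{1,R^2\}$. Up to $o(1)$, the other terms sum to

$$\tfrac12nc_\sigma^2\sum_{l=1}^2x_l^2\otimes x_l^2$$

plus a bounded multiple of $1\otimes1$. By $(*)$, two eigenvalues remain. Each equals

$$\tfrac12nc_\sigma^2\operatorname{Var}(x_l^2)+o(1)=nc_\sigma^2(1+r^2)/d^2+o(1).$$

This tends to $0$ in (c) and to $\beta_0(1+r^2)$ in (d).

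The lists are now complete. The statements about $K$ follow from Theorem 4(ii) and (iii), applied to small intervals around the admissible spikes and to intervals containing no spike. ∎
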